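# Beyond Power-of-Two-Choices: Calculable Mean-Field Errors of Monotone Finite-Buffer Networks in Heavy-Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearizing a mean-field model at its equilibrium gives a closed-form prediction $\mathcal E$ of its steady-state mean-square error. Hairi, Liu and Ying justified this prediction for power-of-two-choices at load $1-\gamma N^{-\alpha}$ with $\alpha<1/18$. This paper shows that, for a whole class of load balancing networks, the prediction certifies itself.

The networks have $K$ pools of $N$ exponential servers with buffer size $b$, where $Kb$ is at most a small power of $N$. Rates and sample sizes are bounded, and every pool has its own arrivals and departures. Each event changes a queue by at most one job and turns one added job into at most one added job. Up to factors polynomial in $Kb+\log N$, the true error is within $\mathcal E^{3/2}$ of $\mathcal E$ and is at least $\min(\mathcal E,1)$. Neither a rate of stability nor state space concentration is assumed.

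For $Kb=N^{o(1)}$, the prediction is asymptotically exact outside a set of loads of measure $N^{-1+o(1)}$. For fixed $K$, it is asymptotically exact at every $\alpha<1$ for work stealing, batch sampling, Jackson networks of power-of-$d$ pools, and power-of-$d$ with unequal speeds and a single bottleneck. The exponent $1$ is best possible.

## 1 Introduction

Large service systems combine many mechanisms. Jobs are dispatched to the shortest of a few queues, stolen by idle servers, and passed between tiers of different speeds. The stationary distribution of such a system is rarely computable, so it is usually replaced by the equilibrium of a mean-field model. The question is how large the resulting error is, especially near capacity.

At a fixed load the answer is known. For an exponentially stable model, the mean-square error is $O(1/N)$ (Ying 2016), and its coefficient comes from a Lyapunov equation (Gast and Van Houdt 2017). In heavy-traffic the rate of stability vanishes as $N$ grows, and these results do not apply.

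Hairi, Liu and Ying (2020) showed that the Lyapunov formula remains valid for power-of-two-choices (Po2) with buffer size $O(\log N)$ at load $1-\gamma N^{-\alpha}$, for $\alpha<1/18$. They were guided by a general hypothesis: whenever a mean-field model is accurate, its error should be governed by the linearization at the equilibrium. They proposed this as a recipe for other models. The recipe, however, starts from a State Space Concentration (SSC) estimate, which must be proved separately for each model and which limits the range of $\alpha$.

This paper proves their hypothesis for finite-buffer networks built from *monotone* rules, a condition that can be checked by inspection. The main results, under the assumptions of Section 3 and up to factors polynomial in $\log N$ and the dimension, are the following.

- **The formula certifies itself.** If either the true mean-square error or the Lyapunov formula $\mathcal E$ is small, the two agree up to a relative error of $\sqrt{\mathcal E}$. The refined mean-field approximation is then accurate to order $\mathcal E^{3/2}$. The constants do not depend on the distance to capacity.
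- **The formula is small at almost all loads.** It is at most the reciprocal of the smallest predicted number of idle servers in a pool. Its integral over the load is at most $1/N$. These bounds lead to the range $\alpha<1$ for several standard systems, including one whose equilibrium is not explicit.

## 2 Related Work

Earlier work falls into two groups.

On the side of methodology, general steady-state error bounds were obtained by Ying (2016), Gast (2017), and Gast and Van Houdt (2017). Grunberg and Del Vecchio (2023) treat the linear noise approximation of reaction networks. For heterogeneous agents, Allmeier and Gast (2022) cover finite horizons. Ying (2026) obtains the stationary covariance and the refined mean with error $O(N^{-3/2})$, assuming among other things uniform exponential stability, and verifies the assumptions for Po2 with buffer size two. None of these results allows the rate of stability to vanish. Testing a mean-field theory against the fluctuations that it predicts is an old heuristic in physics, the Ginzburg criterion. Theorem 1 is a rigorous form of it for load balancing.

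On the side of algorithms, the mean-field model of Po2 is due to Mitzenmacher (1996) and Vvedenskaya et al. (1996). Mean-field models have also been developed for Jackson networks of pools (Martin and Suhov 1999), work stealing (Gast and Gaujal 2010), unequal speeds (Mukhopadhyay and Mazumdar 2015), and batch sampling (Ying et al. 2015).

For a fixed number of choices in heavy-traffic, the closest results concern a single pool that uses shortest-queue dispatching. Ying (2017) gives an order-wise bound for $\alpha<1/5$, and Hairi et al. (2020) give the dominant term for $\alpha<1/18$. Kalimulina (2026) shows that at load $1-1/N$ the stationary empirical distribution has a random limit. I know of no earlier proof of the Lyapunov formula, for any $\alpha>0$, for the four other systems just listed.

The proofs use three known ideas:

- following one extra job through a coupling, as in Luczak and McDiarmid (2006);
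- entrywise perturbation bounds for Markov chains, as in O'Cinneide (1993);
- comparing the peak and frequency-domain gains of a linear system (Boyd and Doyle 1987, Glover et al. 1988).

## 3 System Model

There are $K$ pools of $N$ servers, and each server holds at most $b$ jobs. A *rule* of size $m$ is a map $\Phi$ from $\{0,\dots,b\}^m$ to itself that changes each coordinate, or *slot*, by at most one. It is *monotone* if

$$\Phi(q+e_\nu)-\Phi(q)\in\{0,e_1,\dots,e_m\}\quad\text{whenever }q_\nu<b,\tag{1}$$

where $e_\nu$ is a unit vector. It is an *arrival rule* if $\Phi(q)\ge q$ for all $q$.

A *monotone network* is a finite list of monotone rules of size at most $d$, where $d\ge2$. Each rule $\Phi$ comes with a rate $r_\Phi$ and pools $i_1,\dots,i_m$. At the points of a Poisson process of rate $Nr_\Phi$, one server is drawn uniformly and independently from each listed pool, and $\Phi$ is applied to their queue lengths. If a server is drawn twice, the distinct servers in the sample are updated by some monotone rule that depends only on $\Phi$ and on which slots coincide.

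The following rules are monotone. In each, an added job either leaves the action unchanged or diverts, blocks or releases a single job.

- **Service:** $q\mapsto(q-1)^+$.
- **Dispatching:** a job joins the slot with the least score, where each slot's score is a nondecreasing function of its queue length. Ties go to the first slot, and a full server drops the job. This includes power-of-$d$, shortest expected delay and threshold probing.
- **Batch sampling:** a fixed number of the lowest-scoring slots are sent one job each.
- **Work stealing:** if $q_1=0$ and $q_2\ge2$, one job moves from slot 2 to slot 1.
- **Routing:** if $q_1\ge1$, one job leaves slot 1 and is dispatched among the other slots.

We assume the following for some $\kappa\ge1$.

- **(A1)** The rules that sample any given pool have total rate at most $\kappa$.
- **(A2)** Every pool has the service rule, with rate at least $1/\kappa$.
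- **(A3)** Every pool has an arrival rule $\Phi$, with rate at least $1/\kappa$, that samples only this pool and satisfies $\Phi(k,\dots,k)\ne(k,\dots,k)$ for all $k<b$.

These assumptions allow underload, critical load and overload.

Let $\mathcal I=\{1,\dots,K\}\times\{1,\dots,b\}$ and $n=Kb$. Let $S_{i,k}(t)$ be the fraction of servers in pool $i$ with at least $k$ jobs. Then $S(t)$ is a Markov chain in

$$\mathcal S=\{s\in\mathbb R^{\mathcal I}:1\ge s_{i,1}\ge\dots\ge s_{i,b}\ge0\text{ for all }i\}.$$

Put $s_{i,0}=1$, $s_{i,b+1}=0$ and $p_{i,k}(s)=s_{i,k}-s_{i,k+1}$. Applying $\Phi$ to distinct servers with queue lengths $q$ changes $NS$ by

$$\Delta_\Phi(q)=\sum_\nu\Big(\sum_{1\le k\le\Phi_\nu(q)}e_{i_\nu,k}-\sum_{1\le k\le q_\nu}e_{i_\nu,k}\Big).$$

Under $\mathbb E_s$, let $Q_1,\dots,Q_m$ be independent with laws $p_{i_\nu,\cdot}(s)$. The mean-field model $\dot s=f(s)$ and its noise matrix are given by

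$$f(s)=\sum_\Phi r_\Phi\,\mathbb E_s[\Delta_\Phi(Q)],\qquad D(s)=\sum_\Phi r_\Phi\,\mathbb E_s[\Delta_\Phi(Q)\Delta_\Phi(Q)^\top].$$

The exact drift of $S(t)$ is $f+\beta$, where $\beta$ accounts for repeated samples. For power-of-$d$, $\beta=0$.

Lemma 1 shows that $f$ has a unique zero $s^*$ in $\mathcal S$, with a Hurwitz Jacobian $J$. Lemma 9 shows that the chain has a unique stationary law. Let $S$ have this law, write $D=D(s^*)$, and let $\Sigma$ solve $J\Sigma+\Sigma J^\top+D=0$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_1$ norm. The true and the predicted errors are

$$\mathcal M=\mathbb E\|S-s^*\|^2,\qquad \mathcal E=\frac{\operatorname{tr}\Sigma}{N}=-\frac1N\operatorname{vec}(D)^\top(J^\top\otimes I+I\otimes J^\top)^{-1}\operatorname{vec}(I).$$

For Po2, $\mathcal E$ is the dominant term of Hairi et al. (2020), with the sign obtained in their proof. With $s^0=\lfloor Ns^*\rfloor/N$, the refined mean-field approximation is

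$$\hat s=s^*-J^{-1}\Big(\frac1{2N}\sum_{a,j\in\mathcal I}\Sigma_{aj}\,\partial_a\partial_jf(s^*)+\beta(s^0)\Big).$$

## 4 Main Results and Methodology

Throughout, $N\ge3$ and $\Lambda=Kb+\log N$.

**Theorem 1 (The Formula Certifies Itself).** *There is a constant $C$, depending only on $d$ and $\kappa$, such that the following hold for every monotone network that satisfies (A1)–(A3) and $N\ge\Lambda^C$.*

*(a) $|\mathcal M-\mathcal E|\le\Lambda^C\mathcal E^{3/2}$.*

*(b) If $\mathcal E\le\Lambda^{-C}$, then $|\hat s-s^*|\le\Lambda^C\mathcal E$ and $|\mathbb ES-\hat s|\le\Lambda^C\mathcal E^{3/2}$.*

*(c) $\mathcal M\ge\Lambda^{-C}\min(\mathcal E,1)$.*

Consider any sequence of such networks with $d,\kappa$ fixed and $Kb=N^{o(1)}$. By (a) and (c), if either $\mathcal M$ or $\mathcal E$ decays like some power of $N$, then $\mathcal M/\mathcal E\to1$. This is the hypothesis of Hairi et al., together with its converse.

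**Theorem 2 (Size of the Formula).** *Under the assumptions of Theorem 1:*

*(a) $\mathcal E\le\Lambda^C\big/\big(N\min_ip_{i,0}(s^*)\big)$.*

*(b) Multiply the rates of all arrival rules by $\lambda$. If (A1)–(A3) hold for every $\lambda\in[\lambda_1,\lambda_2]$, then*

$$\int_{\lambda_1}^{\lambda_2}\mathcal E(\lambda)\,\frac{d\lambda}{\lambda}\le\frac{\Lambda^C}{N}.$$

**Remark 1 (Critical Windows).** Fix $[\lambda_1,\lambda_2]$ and let $Kb=N^{o(1)}$. By Markov's inequality, $\mathcal E\le\Lambda^{-2C-2}$ outside a set of loads of measure $N^{-1+o(1)}$. Off this set, $|\mathcal M/\mathcal E-1|\le1/\Lambda$. No knowledge of the capacity of the network is needed.

**Remark 2 (Preserving Order Is Not Enough).** Let $K=b=1$, with arrivals and services at rate one. Add a rule of rate $r=4(1-N^{-3/4})$ that replaces $q_1$ by the majority of $q_1,q_2,q_3$. This rule preserves order but violates (1). With $x=s-\frac12$, the drift is $-2N^{-3/4}x-2rx^3$, so $\mathcal E$ has order $N^{-1/4}$. The stationary equation for $x^2$ gives $\mathbb E(S-\frac12)^4=O(1/N)$. Hence $\mathcal M=O(N^{-1/2})$, and Theorem 1(a) fails.

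To explain the method, let $\tau$ be the norm of $J^{-1}$. The fluctuations have size $\sqrt{\tau/N}$. A norm bound puts the effect of the quadratic terms at $\tau\cdot\tau/N$, which is negligible only if $\tau^3\ll N$. To reach $\tau\ll N$, we replace the ball around $s^*$ by a box whose sides depend on the coordinate, and treat two regions.

1. **Inside the box.** Condition (1) makes $J^\top$ the generator of a chain that follows one extra job. Each nonlinear term is either negligible or a small relative change in one rate of this chain. Such a change has a small relative effect, however large $\tau$ is. The nonlinear terms therefore contribute only $\tau/N$.
2. **Outside the box.** No drift estimate is needed. The box is left so rarely that a crude mixing bound, exponential in $b$, carries the local estimate to the steady state.

## 5 Applications

In the following systems, (A1)–(A3) are assumed, with $K$, $d$ and $\kappa$ fixed.

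**(i) One pool.** Services have rate one, the arrival rules offer jobs at rate at most $\lambda$ per server, and the other rules create no jobs. Any mixture of dispatching, batch sampling and work stealing is of this form. Put $\lambda_c=1$.

**(ii) Jackson networks of pools.** Pool $i$ has speed $\mu_i$ and external arrival rate $\lambda a_i>0$ per server. A job completed in pool $i$ moves to pool $i'\ne i$ with probability $P_{ii'}$, where $\sum_{i'}P_{ii'}<1$. A job entering a pool joins the shortest of a fixed number of queues sampled there. Put $\lambda_c=\min_i\mu_i/y_i$, where $y=(I-P^\top)^{-1}a$.

**(iii) Unequal speeds.** The pools have fixed speeds $\mu_1\le\dots\le\mu_K$. Jobs arrive at rate $\lambda KN$ and join the shortest of $d$ queues sampled from all $KN$ servers. Put

$$\lambda_c=\min_i\ \frac{\mu_1+\dots+\mu_i}{K}\Big(\frac Ki\Big)^d,$$

and assume a single bottleneck, meaning that only one $i$ attains the minimum.

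**Corollary 1 (Heavy-Traffic).** *In (i)–(iii), let $b=N^{o(1)}$ and $\lambda=\lambda_c(1-\gamma N^{-\alpha})$, with $\gamma>0$ and $0<\alpha<1$ fixed. Then*

$$|\mathcal M/\mathcal E-1|\le N^{-(1-\alpha)/2+o(1)},\qquad|\mathbb ES-\hat s|\le N^{-3(1-\alpha)/2+o(1)}.$$

*The exponent $1$ cannot be increased: for Po2 with $b=\lceil3\log_2N\rceil$ and $1<\alpha\le2$, we have $\mathcal M/\mathcal E\to0$.*

## 6 Proofs

Section 6.1 derives the structure implied by (1). Section 6.2 bounds the response of the linear model, and Section 6.3 uses these bounds to prove SSC. The theorems follow. Three longer arguments are in the appendix.

Below, $c$ and $C$ are positive constants that depend only on $d$ and $\kappa$, and $N$ exceeds a sufficiently large power of $\Lambda$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. Since $\Lambda\ge2$, this notation absorbs constants and powers of $n$. Vector inequalities are entrywise. For a positive vector $y$, let $\|x\|_y=\max_a|x_a|/y_a$.

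### 6.1 Structure of the Mean-field Model

Sorting the terms of $f$ by slot gives

$$f_{i,k}(s)=p_{i,k-1}(s)U_{i,k}(s)-p_{i,k}(s)W_{i,k}(s).\tag{2}$$

Here $U_{i,k}$ is the sum, over rules $\Phi$ and their slots $\nu$ in pool $i$, of $r_\Phi$ times the probability that slot $\nu$ goes up when it is set to $k-1$. The rate $W_{i,k}$ is defined likewise for going down from $k$. The weights $r_\Phi$ in each sum total at most $d\kappa$.

By (1), $\Phi_\nu(q)-q_\nu$ is nonincreasing in $q_\nu$ and nondecreasing in the other coordinates. Thus $U_{i,k}$ is nonincreasing in $k$ and is a weighted sum of probabilities of increasing events. Similarly, $W_{i,k}$ is nondecreasing in $k$ and is a weighted sum of probabilities of decreasing events. By (A2) and (A3),

$$W_{i,k}\ge1/\kappa,\qquad U_{i,k}\ge p_{i,k-1}^{\,d-1}/\kappa.\tag{3}$$

Add a state $\dagger$ with $e_\dagger=0$, and read the state $(i,0)$ as $\dagger$.

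**Lemma 1 (The Extra Job).** *For $s\in\mathcal S$ and $a\in\mathcal I$,*

$$\partial_af(s)=\sum_{j\in\mathcal I\cup\{\dagger\},\ j\ne a}J_{ja}(s)(e_j-e_a).\tag{4}$$

*Each $J_{ja}(s)$ is a polynomial in the $p_{i,k}(s)$, of degree less than $d$, with nonnegative coefficients. For each $a$ these rates sum to at most $d\kappa$, and the rate from $(i,k)$ to $(i,k-1)$ is at least $1/\kappa$. Moreover, $f$ has a unique zero $s^*\in\mathcal S$, and $J$ is Hurwitz.*

*Proof.* If $Q_\nu$ has tails $s_{i,k}$, then $\mathbb Eg(Q_\nu)=g(0)+\sum_ks_{i,k}(g(k)-g(k-1))$. So $\partial_{(i,k)}f$ is the sum, over rules and their slots $\nu$ in pool $i$, of $r_\Phi$ times the mean change in $\Delta_\Phi$ when $q_\nu$ is raised from $k-1$ to $k$. By (1), this change equals $e_j-e_{(i,k)}$ for some $j$. This gives (4), and (A1) and (A2) give the bounds on the rates.

The transposed Jacobian therefore generates a chain that is absorbed at $\dagger$ from every state, so the Jacobian is Hurwitz. The same holds for an average of Jacobians along a segment, so $f$ is injective on $\mathcal S$. By (2), the map $s\mapsto s+f(s)/(d\kappa)$ is one step of a birth–death chain and preserves $\mathcal S$. Brouwer's theorem gives a zero. ∎

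We call the chain with rates $J_{ja}=J_{ja}(s^*)$ the *extra job*. The entry $(e^{Jt})_{la}$ is its probability of moving from $a$ to $l$ in time $t$.

From now on, $p$, $U$ and $W$ without an argument are evaluated at $s^*$. We omit the pool index when only one pool is involved. By (2), the equilibrium flux across level $k$ is

$$\phi_k=p_{k-1}U_k=p_kW_k.$$

**Lemma 2 (The Equilibrium).** *All $p_k$ are positive, and for $1\le k\le b$,*

$$cp_k\le\phi_k\le C\min(p_{k-1},p_k),\tag{5}$$

$$s^*_k\le\kappa U_ks^*_{k-1},\tag{6}$$

$$c\phi_k\le s_k^*(1-s_k^*)\le Cb\phi_k.\tag{7}$$

*If $s^*_{k-1}\ge1/2$, then $s^*_k\ge c$. In particular, $s_1^*\ge c$, and some level has $\phi_k\ge c/b$.*

*Proof.* We have $p_k=p_{k-1}U_k/W_k$. This forces $p_0>0$, and (3) then gives $p_k\ge cp_{k-1}^d>0$. The bounds on $U$ and $W$ give (5).

For $k'\ge k$ we have $p_{k'}\le\kappa U_kp_{k'-1}$. Summing over $k'$ gives (6).

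The ratio $p_k/p_{k-1}$ is nonincreasing, so $p$ is unimodal. Hence $s_k^*\le bp_k$ or $1-s_k^*\le bp_k$. Also $s_k^*(1-s_k^*)\ge\frac12\min(p_{k-1},p_k)$. These facts and (5) give (7).

Finally, if $s^*_{k-1}\ge1/2$, then $s_k^*\ge1/4$ or $p_{k-1}\ge1/4$. In the second case $p_k\ge c$. ∎

Differentiating (2) splits the Jacobian as $J=J^0+J^1$, where, with $x_0=x_{b+1}=0$,

$$(J^0x)_k=U_k(x_{k-1}-x_k)-W_k(x_k-x_{k+1}),$$

$$(J^1x)_k=p_{k-1}\nabla U_k\cdot x-p_k\nabla W_k\cdot x.$$

The matrix $J^0$ acts on each pool separately. Within a pool, define $H_{kk'}=s^*_{\max(k,k')}(1-s^*_{\min(k,k')})$. Then

$$H_{kk}H_{k'k'}\le H_{kk'}\le\min(H_{kk},H_{k'k'}).\tag{8}$$

**Lemma 3 (Splitting).** *The matrices $J^1$ and $e^{J^0t}$ are nonnegative, and $(J^1x)_k\le Cp_{k-1}\max_ax_a$ for $x\ge0$. Moreover, $e^{J^0t}\phi\le\phi$, and within each pool*

$$\int_0^\infty(e^{J^0t})_{kk'}\,dt=H_{kk'}/\phi_{k'}.\tag{9}$$

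*Proof.* Let $F$ be an increasing event of the samples. Given all samples except $Q_\nu$, it has the form $\{Q_\nu\ge k_\nu\}$ with $0\le k_\nu\le b+1$. Hence

$$\mathbb P(F)=\mathbb E[s^*_{i_\nu,k_\nu}]\ \text{ for each }\nu,\qquad\nabla\mathbb P(F)\cdot x=\sum_\nu\mathbb E[x_{i_\nu,k_\nu}].\tag{10}$$

Applying this to increasing events and to their complements, and using $p_k\le Cp_{k-1}$, gives the claims on $J^1$.

The matrix $J^0$ generates a walk killed at $0$ and $b+1$. So it is Hurwitz and $e^{J^0t}\ge0$. With $W_0=U_{b+1}=0$,

$$(J^0\phi)_k=\phi_k(W_{k-1}-W_k+U_{k+1}-U_k)\le0,$$

which gives $e^{J^0t}\phi\le\phi$.

Let $x$ be column $k'$ of $H$. Then $x_{k-1}-x_k=-s^*_{k'}p_{k-1}$ for $k\le k'$, and $x_k-x_{k+1}=(1-s^*_{k'})p_k$ for $k\ge k'$. Thus $J^0x=-\phi_{k'}e_{k'}$, which is (9). ∎

### 6.2 Linear Mean-field Model

Let $\tau=\max_a|J^{-1}e_a|\ge1/(d\kappa)$ be the longest mean lifetime of the extra job. Fix a horizon $T\ge1/(d\kappa)$. Put $\theta=1/T$ if $T\le\tau$, and $\theta=0$ otherwise. Define

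$$G=(\theta I-J)^{-1},\qquad v=G\mathbf 1,\qquad V=|v|.$$

The entry $G_{la}$ is the mean time spent at $l$ by an extra job that starts at $a$ and is also killed at rate $\theta$. Thus $v_a\ge G_{aa}\ge c$ and $G_{al}\le G_{aa}$.

The largest column sum $g$ of $G$ is at most $\min(T,\tau)$. The identity $-J^{-1}=G-\theta J^{-1}G$ gives $\tau\le g(1+\theta\tau)$. Therefore

$$\tfrac12\min(T,\tau)\le V\le n\min(T,\tau).\tag{11}$$

The next lemma says that the extra job cannot spend much time at levels occupied by few servers. It is proved in Appendix A.

**Lemma 4 (Profile Bounds).** *For all $t\ge0$,*

$$e^{Jt}\phi\lesssim\phi+N^{-2}\mathbf 1,\qquad v\lesssim\mathbf 1+V(\phi+N^{-2}\mathbf 1).$$

Let $\Sigma_T=\int_0^Te^{Jt}De^{J^\top t}dt$, so that $\Sigma=\Sigma_\infty$.

**Lemma 5 (Order of the Formula).** *Some $a$ satisfies $\phi_a\gtrsim1$ and $G_{aa}\gtrsim V$. If $T\le\tau$, then $\operatorname{tr}\Sigma_T\gtrsim T$. Moreover, $\tau/N\lesssim\mathcal E\lesssim\tau/N$.*

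*Proof.* Choose $a$ with $v_a\ge V/n$. Then $G_{aa}\ge V/n^2$. By Lemma 4, either $\phi_a\gtrsim1$ or $V\lesssim1$. In the second case, replace $a$ by any coordinate with $\phi_a\ge c/b$.

Suppose $T\le\tau$. The survival probability $h(t)=|e^{Jt}e_a|$ is nonincreasing, so

$$G_{aa}\le\int_0^\infty e^{-t/T}h(t)\,dt\le2\int_0^Th(t)\,dt.$$

By (A2), $D-\kappa^{-1}p_ae_ae_a^\top$ is positive semidefinite. Hence

$$\operatorname{tr}\Sigma_T\gtrsim\int_0^Th(t)^2dt\ge G_{aa}^2/(4T)\gtrsim T.$$

Taking $T=\tau$ gives the lower bound on $\mathcal E$. For the upper bound, $\operatorname{tr}\Sigma\lesssim\sum_a\int_0^\infty|e^{Jt}e_a|\,dt\le n\tau$. ∎

The following bound has no factor $\tau$. It is what makes the range $\tau\ll N$ attainable.

**Lemma 6 (Static Response).** *We have $\|Gx\|_v\le\max_a|x_a|$. For $a\in\mathcal I$ and $j\ne a$, including $j=\dagger$,*

$$J_{ja}\,\|G(e_j-e_a)\|_v\le1/v_a.$$

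*Proof.* The first claim follows from $G\ge0$. For the second, consider the killed extra job started at $j$. Let $h$ be its probability of never reaching $a$, and let $g_l$ be its mean time at $l$ before reaching $a$. Then

$$\big(G(e_j-e_a)\big)_l=g_l-hG_{la}.$$

Both terms are nonnegative, so it suffices to bound each of them.

Start one extra job at every state. The total mean time at $l$ is $v_l$, and the mean number of jumps from $a$ to $j$ is $v_aJ_{ja}$. Each such jump is followed by a mean time $g_l$ at $l$ before the next visit to $a$. Thus $v_aJ_{ja}g_l\le v_l$.

Let $m$ be the mean number of these jobs that ever visit $a$. Then $v_a=mG_{aa}$ and $v_l\ge mG_{la}$. A job leaves $a$ for the last time at most once, so $G_{aa}J_{ja}h\le1$. Thus $v_aJ_{ja}hG_{la}\le mG_{la}\le v_l$. ∎

Time-varying inputs cost only a further power of $n$. This is proved in Appendix B.

**Lemma 7 (Dynamic Response).** *For $t\le T$ and bounded measurable $g:[0,t)\to\mathbb R^{\mathcal I}$,*

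$$\Big\|\int_0^te^{J(t-t')}g(t')\,dt'\Big\|_v\lesssim\sup_{t'<t}\|Gg(t')\|_v.$$

Now suppose $V\le N$, and define

$$\delta=\sqrt{V/N},\qquad w_a=\phi_a+1/V,\qquad u_a=\sqrt{v_aw_a/N}.$$

The vector $u$ gives the sides of the box. Lemma 4 implies $v\lesssim Vw$, and hence

$$e^{Jt}\phi\lesssim w\lesssim\mathbf 1,\qquad u\lesssim\delta w,\qquad v/N\lesssim\delta u.\tag{12}$$

We also have $u_a\ge c/N$ and $\delta\ge c/\sqrt N$.

**Lemma 8 (Nonlinear Terms).** *For $2\le m\le d$ and $a_1,\dots,a_m\in\mathcal I$,*

$$u_{a_1}\cdots u_{a_m}\,\|G\,\partial_{a_1}\cdots\partial_{a_m}f(s^*)\|_v\lesssim\delta^{m-2}/N.$$

*Proof.* Suppose first that one of the indices has $\phi_a\le1/V$. By (12), its factor satisfies $u_a\lesssim\delta/V$, and every other factor is $\lesssim\delta$. The derivatives of $f$ are bounded. So the first part of Lemma 6 bounds the left side by $\Lambda^C\delta^m/V=\Lambda^C\delta^{m-2}/N$.

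Otherwise, $w_a\le2\phi_a$ for all the indices. Order them so that $a_1$ has the largest ratio $v_a/w_a$. In the variables $p$,

$$\partial_{(i,k)}=\partial/\partial p_{i,k}-\partial/\partial p_{i,k-1}.$$

Differentiating a monomial of degree less than $d$ in $p_{i,k}$ multiplies it by at most $d/p_{i,k}$. Since $J_{ja_1}(s)$ has nonnegative coefficients, (5) gives

$$|\partial_{a_2}\cdots\partial_{a_m}J_{ja_1}(s^*)|\le\frac{CJ_{ja_1}}{\phi_{a_2}\cdots\phi_{a_m}}.$$

By (4) and Lemma 6, the left side of the claim is

$$\lesssim\frac{u_{a_1}}{v_{a_1}}\cdot\frac{u_{a_2}}{w_{a_2}}\cdots\frac{u_{a_m}}{w_{a_m}}.$$

The first two factors have product $N^{-1}\sqrt{w_{a_1}v_{a_2}/(v_{a_1}w_{a_2})}\le1/N$. Each remaining factor is $\lesssim\delta$. ∎

### 6.3 State Space Concentration

Two configurations with occupancies $s$ and $s'$ have queue-length vectors at $\ell_1$ distance at least $N|s-s'|$. Equality holds if the servers in each pool are ordered in the same way in both.

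A sample contains a repetition with probability at most $C/N$. It contains both a repetition and a given server with probability at most $C/N^2$. Changing one job at a time, we obtain

$$|\beta(s)|\lesssim1/N,\qquad|\beta(s)-\beta(s')|\lesssim|s-s'|/N.\tag{13}$$

**Lemma 9 (Coupling).** *If two copies of the network use the same events and samples, the $\ell_1$ distance between their queue-length vectors never increases. The stationary law is unique. There is a time $T_0=e^{C\Lambda}>\tau$ at which the chain, from any initial state, is within $N^{-9}$ of stationarity in total variation, and $\max_a|e^{JT_0}e_a|\le N^{-9}$.*

*Proof.* By (1), two copies that differ by one job continue to differ by at most one job. Joining any two configurations by a shortest path gives the first claim.

In a unit of time, with probability at least $c$, a given server is sampled exactly once, by the service rule. After $b$ consecutive services, a one-job difference at that server has disappeared. So a one-job difference survives to time $t$ with probability at most $(1-c^b)^{\lfloor t/b\rfloor}$. By Lemma 1, the same bound holds for the extra job, and $\tau\le bc^{-b}$.

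Any two configurations are joined by a path of at most $Nn$ steps. A union bound gives the remaining claims. ∎

**Lemma 10 (Local Approximation).** *There is a constant $C_1$ with the following property. Suppose $T\le T_0$ and $\delta\le\Lambda^{-C_1}$. Start the chain at $s^0$ and put $X(t)=S(t)-s^*$. Then $\|X(T)\|_u\lesssim1$ with probability at least $1-N^{-9}$, and for all $a,j$,*

$$\big|\mathbb E[X_a(T)X_j(T)]-(\Sigma_T)_{aj}/N\big|\lesssim\delta u_au_j.\tag{14}$$

*Proof.* Let $\mathcal B=\{x:\|x\|_u\le L\}$, and let $\sigma$ be the first time that $X(t)\notin\mathcal B$. We choose $L\ge2$ as a large power of $\Lambda$, and afterwards choose $C_1$ so that $L^2\delta$ is below a sufficiently large negative power of $\Lambda$. In Steps 1–3, the implicit factors do not depend on $L$.

**Step 1: the noise in the box.** Let $D_N(s)/N$ be the exact covariance rate of the jumps of $S$ at $s$. If $s-s^*\in\mathcal B$, then (5) and (12) give

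$$|p_{i,k}(s)-p_{i,k}|\lesssim L\delta\,(p_{i,k}+1/V).$$

So the probability of a sample $q$ differs from its equilibrium value by $\lesssim L\delta\prod_\nu(p_{i_\nu,q_\nu}+1/V)$. Expand this product. The terms that contain a factor $1/V$ have sum $\lesssim1/V$ over all $q$.

Let $n_a(q)$ be the number of slots that change coordinate $a$ when $\Phi$ is applied to $q$. Then

$$(y^\top\Delta_\Phi(q))^2\le d\sum_an_a(q)y_a^2,\qquad\sum_\Phi r_\Phi\mathbb E_{s^*}[n_a(Q)]=2\phi_a.$$

Repeated samples change the quadratic form by $\lesssim\|y\|^2/N=\delta^2\|y\|^2/V$. Altogether,

$$y^\top Dy\lesssim\sum_aw_ay_a^2,\qquad|y^\top(D_N(s)-D)y|\lesssim L\delta\sum_aw_ay_a^2.\tag{15}$$

By (12), $w_a(e^{Jt})_{la}\le(e^{Jt}\phi)_l+1/V\lesssim w_l$. Since $\theta T\le1$,

$$\int_0^T\sum_aw_a(e^{Jt})_{la}^2\,dt\lesssim w_l\int_0^T(e^{Jt}\mathbf 1)_l\,dt\lesssim w_lv_l=Nu_l^2.\tag{16}$$

**Step 2: the linear part.** Define

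$$Y(t)=X(t)-X(0)-\int_0^t(f+\beta)(S(t'))\,dt',\qquad Z(t)=\int_0^{t\wedge\sigma}e^{J(t-t')}dY(t').$$

For fixed $t\le T$, $Z_l(t)$ is the final value of a martingale. Its jumps are at most $d/N\le Cu_l$. By (15) and (16), its predictable variation is $\lesssim u_l^2$.

A martingale started at zero, with jumps at most $\epsilon$ in size and predictable variation at most $\rho^2$, exceeds $x$ in absolute value at a given time with probability at most $2\exp(-x^2/(2\rho^2+2\epsilon x))$ (van de Geer 1995, Lemma 2.1). Hence

$$\mathbb P(|Z_l(t)|>Lu_l/4)\le2e^{-L/\Lambda^C}.$$

Take a grid in $[0,T]$ that contains $T$, has mesh at most $1/N$, and has at most $NT+2$ points. Since $T\le e^{C\Lambda}$, we can choose $L$ so that, with probability at least $1-N^{-9}$, we have $\|Z(t)\|_u\le L/4$ at every grid point. Call this event $\Omega$.

**Step 3: the remainder.** Put $g=f(S)-JX+\beta(S)$. For $t\le\sigma\wedge T$,

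$$X(t)-Z(t)=e^{Jt}X(0)+\int_0^te^{J(t-t')}g(t')\,dt'.$$

The function $f$ is a polynomial of degree at most $d$. Before time $\sigma$, its Taylor expansion, Lemmas 6 and 8, and (13) give $\|Gg\|_v\lesssim L^2/N$. Also $\|X(0)\|_v\le C/N$ and $e^{Jt}v\le e^{\theta t}v$. Lemma 7 and (12) yield

$$\|X(t)-Z(t)\|_u\lesssim L^2\delta\qquad\text{for }t\le\sigma\wedge T.\tag{17}$$

Suppose that $\Omega$ occurs and $\sigma\le T$. Let $t$ be the first grid point with $t\ge\sigma$. Then $Z(\sigma)=e^{-J(t-\sigma)}Z(t)$, so

$$|Z(\sigma)-Z(t)|\le C|Z(t)|/N\lesssim L\delta/N.$$

As $u_a\ge c/N$, this and (17) give $\|X(\sigma)\|_u\le L/4+1<L$ for large $C_1$, a contradiction. Thus $\mathbb P(\sigma\le T)\le N^{-9}$, which proves the first claim.

**Step 4: second moments.** From here on, $L$ is absorbed in $\lesssim$. We have

$$\mathbb E[Z(T)Z(T)^\top]=\frac1N\,\mathbb E\int_0^{T\wedge\sigma}e^{J(T-t')}D_N(S(t'))e^{J^\top(T-t')}dt'.$$

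By (15), (16) and the Cauchy–Schwarz inequality, its $(a,j)$ entry differs from $(\Sigma_T)_{aj}/N$ by $\lesssim(\delta+N^{-9})u_au_j$.

On $\{\sigma>T\}$, (17) gives $|X_aX_j-Z_aZ_j|\lesssim\delta u_au_j$ at time $T$. On the complement, $|X(T)|\le n$, and $|Z(T)|\le|Z(\sigma)|\lesssim1$ by (17). Since $\delta u_au_j\ge cN^{-5/2}$, the complement is negligible. This proves (14). ∎

### 6.4 Proof of Theorem 1

**Part (a).** Take $T=T_0$. Then $\theta=0$ and $G=-J^{-1}$. By (11) and Lemma 5, $\mathcal E\lesssim V/N\lesssim\mathcal E$.

If $V/N>\Lambda^{-2C_1}$, then $\mathcal E\gtrsim1$, and (a) follows from $\mathcal M\le n$.

Otherwise Lemma 10 applies. Note that $\Sigma-\Sigma_{T_0}=e^{JT_0}\Sigma e^{J^\top T_0}$. By Lemma 9, the stationary vector $X=S-s^*$ therefore satisfies $\|X\|_u\lesssim1$ with probability at least $1-2N^{-9}$, and

$$|\mathbb E[X_aX_j]-\Sigma_{aj}/N|\lesssim\delta u_au_j.\tag{18}$$

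Summing the diagonal and using $u_a\lesssim\delta$ gives $|\mathcal M-\mathcal E|\lesssim\delta^3\lesssim\mathcal E^{3/2}$.

**Part (b).** For large $C$, the hypothesis places us in the second case above. Stationarity gives $\mathbb E[f(S)+\beta(S)]=0$, so

$$\mathbb EX=G\,\mathbb E[f(S)-JX+\beta(S)].$$

Expand $f$ at $s^*$. Each of the following steps changes the right side by $\lesssim\delta/N$ in the norm $\|\cdot\|_v$:

- dropping the terms of degree at least three, by Lemma 8 and the bound on $\|X\|_u$;
- replacing $\mathbb E[X_aX_j]$ by $\Sigma_{aj}/N$, by Lemma 8 and (18);
- replacing $\mathbb E\beta(S)$ by $\beta(s^0)$, by (13) and Lemma 6.

What remains is $\hat s-s^*$. Therefore $|\mathbb ES-\hat s|\lesssim V\delta/N=\delta^3$.

By (18), $|\Sigma_{aj}|/N\lesssim u_au_j$. So Lemma 8 and (13) also give $|\hat s-s^*|\lesssim V/N$.

**Part (c).** Take $T=\min(\tau,N\Lambda^{-C_2})$ with $C_2$ large. By (11), $\delta^2\le nT/N$, so Lemma 10 applies. For a copy $S'$ started at $s^0$, Lemmas 5 and 10 give

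$$\mathbb E\|S'(T)-s^*\|^2\ge\frac TN\Big(\Lambda^{-C}-\Lambda^C\sqrt{T/N}\Big)\gtrsim\frac TN.$$

Couple $S'$ with a stationary copy $S(t)$, ordering the servers of the two initial configurations in the same way. By Lemma 9, $|S'(T)-S(T)|\le|s^0-S(0)|$. Hence

$$\|S'(T)-s^*\|\le\|S(T)-s^*\|+|S(0)-s^*|+n/N.$$

It follows that $T/N\lesssim\mathcal M+N^{-2}$. Since $T\ge c$ and $N$ exceeds a large power of $\Lambda$, the term $N^{-2}$ can be dropped. By Lemma 5, $\mathcal M\gtrsim T/N\gtrsim\min(\mathcal E,1)$. ∎

### 6.5 Proof of Theorem 2

Take $T>\tau$, so that $G=-J^{-1}$.

**Part (a).** We have $-J^0v=\mathbf 1+J^1v$. By (9), within pool $i$,

$$v_k=\sum_{k'}H_{kk'}h_{k'},\qquad h_{k'}=\big(1+(J^1v)_{k'}\big)/\phi_{k'}\ge0.$$

Put $\Gamma_i=\sum_kH_{kk}h_k$. By (7) and (8),

$$s^*_{i,k}(1-s^*_{i,k})\,\Gamma_i\le v_{i,k}\le\Gamma_i,\qquad\Gamma_i\ge c\sum_k(J^1v)_{i,k}.\tag{19}$$

Next, $n=-\mathbf 1^\top Jv=\sum_aJ_{\dagger a}v_a\ge v_{i,1}/\kappa$. Since $s^*_{i,1}\ge c$, we obtain

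$$\Gamma_i\le Cn/p_{i,0}.\tag{20}$$

Now use $\tau\le V\le n\max_i\Gamma_i$ and Lemma 5.

**Part (b).** Let $f^+\ge0$ be the contribution of the arrival rules to $f(s^*)$. The equilibrium is interior and $J$ is invertible, so the implicit function theorem gives

$$\lambda\,\frac{ds^*}{d\lambda}=Gf^+.$$

By (A3) and (5), $f^+_{i,k}\ge p_{i,k-1}^d/\kappa\ge c\phi_{i,k}^d$. With $a$ as in Lemma 5,

$$\lambda\frac{d|s^*|}{d\lambda}\ge G_{aa}f_a^+\gtrsim\tau\gtrsim N\mathcal E.$$

Integrating and using $0\le|s^*|\le n$ proves the claim. ∎

### 6.6 Proof of Corollary 1

By Theorem 1, the two estimates follow once $\mathcal E\le N^{\alpha-1+o(1)}$.

In (i), flow balance gives $s_1^*\le\lambda$. In (ii), flow balance in pool $i$ gives

$$\mu_is^*_{i,1}\le\lambda a_i+\sum_{i'}P_{i'i}\mu_{i'}s^*_{i',1},$$

so $\mu_is^*_{i,1}\le\lambda y_i$. In both cases $p_{i,0}\ge\gamma N^{-\alpha}$, and Theorem 2(a) applies. In (iii), slow servers may be idle much more rarely. Appendix C treats this case.

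For the last claim, the equilibrium of Po2 satisfies $s^*_{k+1}=\lambda\big((s^*_k)^2-(s_b^*)^2\big)$. Hence $s_b^*\le\lambda^{2^b-1}\le N^{-2}$ for large $N$, and $p_0=1-\lambda+\lambda(s_b^*)^2=O(N^{-\alpha})$.

The extra job can be absorbed only from levels $1$ and $b$. By Lemma 4 and (5), $|e^{Jt}\phi|$ therefore decreases at rate at most $N^{-\alpha+o(1)}$. It starts at $|\phi|=s_1^*\ge c$, and its integral over $t$ is at most $\tau|\phi|$. Thus $\tau\ge N^{\alpha-o(1)}$. Lemma 5 gives $\mathcal E\ge N^{\alpha-1-o(1)}$, whereas $\mathcal M\le b$. ∎

## 7 Conclusion

For monotone networks satisfying (A1)–(A3), with $Kb$ at most a small power of $N$, one Lyapunov equation at the equilibrium decides whether the mean-field model is accurate, up to factors polynomial in $Kb+\log N$. When the model is accurate, the same equation gives the error. State space concentration is a consequence of the analysis and no longer an input.

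The exponent $C$ has not been optimized, so the theorems give no numerical guarantee for small systems. They do not cover infinite buffers, growing sample sizes or general service times, and they do not identify the stationary law inside the critical windows.

## Appendix A: Proof of Lemma 4

We prove the following claim. Let $\eta\ge0$ and $M\ge1$. If $x(t)\ge0$ satisfies

$$\dot x\le Jx+\eta\mathbf 1,\qquad x(0)\le\phi,\qquad|x(t)|\le M,$$

then $x(t)\lesssim\eta\mathbf 1+M(\phi+N^{-2}\mathbf 1)$.

The lemma follows by taking $x(t)=e^{Jt}\phi$ with $\eta=0$, and then $x(t)=\int_0^te^{(J-\theta I)t'}\mathbf 1\,dt'$ with $\eta=1$ and $t\to\infty$.

Define the tail $\mathcal T=\{(i,k):U_{i,k}\le\Lambda^{-C_0}\}$, where $C_0$ is a large constant. On $\mathcal T$, (6) gives $s^*_k\le s^*_{k-1}/2$ and $s^*_{k+1}\le s_k^*/2$. With (3) and (5), this implies

$$s^*_{k-1}\le2p_{k-1}\le CU_k^{1/d},\qquad s_k^*\le C\phi_k.\tag{21}$$

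In particular, $k\ge2$ on $\mathcal T$.

**Outside the tail.** Variation of constants for $J^0$ and Lemma 3 give

$$x_k(t)\le\phi_k+\sum_{k'}H_{kk'}\Big(\frac\eta{\phi_{k'}}+\frac{CM}{U_{k'}}\Big).$$

By (7) and (8), $H_{kk'}/\phi_{k'}\le Cb$. Suppose level $k$ is not in $\mathcal T$. For $k'\le k$ we have $U_{k'}\ge U_k$, so $H_{kk'}/U_{k'}\le\Lambda^{C_0}H_{kk}$. For $k'>k$, (6) gives

$$H_{kk'}/U_{k'}\le\kappa(1-s_k^*)s^*_{k'-1}\le\kappa H_{kk}.$$

By (7), we conclude that

$$x_a(t)\lesssim\eta+M\phi_a\qquad\text{for }a\notin\mathcal T.\tag{22}$$

**In the tail.** Choose an integer $A$ with $(1+1/d)^A>d+1$, and let

$$\psi(y)=\int_0^y\log^A(1/t)\,dt.$$

This function is increasing and concave on $[0,1]$. If $\xi$ is a standard exponential variable, then $\psi(y)=y\,\mathbb E(\xi+\log(1/y))^A$. Minkowski's inequality gives the upper bound in

$$y\le\psi(y)\le y\big(A+\log(1/y)\big)^A.\tag{23}$$

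Put $z_a=\psi(s_a^*)$. Fix a level $k$ in $\mathcal T$, and write $\ell=\log(1/U_k)$ and $\ell'=\log(1/s^*_{k-1})$. By (6) and (21),

$$\log(1/s_k^*)\ge\ell'+\ell-C,\qquad\ell'\ge\ell/d-C.$$

Concavity and (23) give

$$\frac{(J^0z)_k}{\phi_k}=\frac{\psi(s^*_{k-1})-\psi(s^*_k)}{p_{k-1}}-\frac{\psi(s^*_k)-\psi(s^*_{k+1})}{p_k}\le(\ell'+A)^A-(\ell'+\ell-C)^A.$$

For large $\ell$, the right side decreases in $\ell'$.

By (10) and Jensen's inequality, $\nabla\mathbb P(F)\cdot z\le d\,\psi(\mathbb P(F))$ for every increasing event $F$. A second use of Jensen's inequality gives $\nabla U_k\cdot z\le d^2\kappa\,\psi(U_k/(d\kappa))$. Also $|\nabla W_k\cdot z|\le C$. Therefore

$$(J^1z)_k/\phi_k\le d(\ell+C)^A+C.$$

Adding the two bounds, we find that as $\ell\to\infty$,

$$(Jz)_k/\phi_k\le\ell^A\big(d^{-A}-(1+1/d)^A+d+o(1)\big).$$

So $Jz\le0$ on $\mathcal T$ if $C_0$ is large.

Put $z'_{i,k}=b+1-k$. For large $C_0$, Lemma 3 and (21) give, on $\mathcal T$,

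$$(Jz')_k\le U_k-W_k+Cbp_{k-1}\le-1/(2\kappa).$$

Let $\bar z=\Lambda^C(Mz+\eta z')$ with $C$ large. By (22) and (23), $\bar z\ge x(t)$ outside $\mathcal T$ at all times. Also $\bar z\ge x(0)$ everywhere, and $J\bar z+\eta\mathbf 1\le0$ on $\mathcal T$.

The off-diagonal entries of $J$ are nonnegative. So the restriction $y$ of $x-\bar z$ to $\mathcal T$ satisfies $\dot y\le J_{\mathcal T\mathcal T}\,y$ and $y(0)\le0$, and hence $y(t)\le0$. Finally, (21) and (23) give, on $\mathcal T$,

$$z_a\le\psi\big(\max(s_a^*,N^{-2})\big)\lesssim\phi_a+N^{-2}.$$

This proves the claim. ∎

## Appendix B: Proof of Lemma 7

We use a standard fact from linear systems theory. If $B$ is a real $n\times n$ Hurwitz matrix and $x,y\in\mathbb R^n$, then

$$\int_0^\infty|y^\top e^{Bt}x|\,dt\le2n\sup_{\omega\in\mathbb R}|y^\top(\mathrm i\omega I-B)^{-1}x|.\tag{24}$$

Indeed, the left side is at most twice the sum of the Hankel singular values. There are at most $n$ of them, and each is at most the supremum (Glover et al. 1988; Zhou et al. 1996, Chapter 4).

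Let $B=\operatorname{diag}(v)^{-1}(J-\theta I)\operatorname{diag}(v)$. Its off-diagonal entries are nonnegative and its row sums are $-1/v_a$. So $e^{Bt}$ is substochastic. Since

$$e^{Jt}g=-e^{\theta t}\operatorname{diag}(v)\,Be^{Bt}\operatorname{diag}(v)^{-1}Gg$$

and $\theta T\le1$, it suffices to show that $\int_0^\infty|(Be^{Bt})_{aj}|\,dt\le Cn^3$ for all $a,j$.

We bound the resolvent by a version of the polygon argument of Dmitriev and Dynkin (1946). Let $\omega>0$ and $(\mathrm i\omega I-B)x=y$, normalized so that $x_a=1=\max_j|x_j|$. Differentiating $e^{-\mathrm i\omega t}e^{Bt}x$ gives

$$|e^{-\mathrm i\omega t}(e^{Bt}x)_a-1|\le t\max_j|y_j|.$$

The arguments of the $n$ numbers $x_j$ leave a gap of length at least $2\pi/n$ on the circle. Choose $t\in[0,2\pi/\omega]$ so that $\omega t$ is its midpoint. Then, for every $j$,

$$\operatorname{Re}(e^{-\mathrm i\omega t}x_j)\le\max(0,\cos(\pi/n))\le1-n^{-2}.$$

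As $e^{Bt}$ is substochastic, the same bound holds for $\operatorname{Re}\big(e^{-\mathrm i\omega t}(e^{Bt}x)_a\big)$. Thus $\max_j|y_j|\ge\omega/(2\pi n^2)$.

It follows that every entry of

$$B(\mathrm i\omega I-B)^{-1}=\mathrm i\omega(\mathrm i\omega I-B)^{-1}-I$$

has modulus at most $2\pi n^2+1$. By conjugation and continuity, this holds for all real $\omega$. Now (24) completes the proof. ∎

## Appendix C: Unequal Speeds

Here constants may also depend on $K$ and the speeds. Define

$$\epsilon_i=\frac{\mu_1+\dots+\mu_i}K-\lambda\Big(\frac iK\Big)^d.$$

One $\epsilon_i$ has order $N^{-\alpha}$, and the others stay bounded away from zero. We show that $\tau\lesssim\prod_i\epsilon_i^{-1}$. By Lemma 5, this completes case (iii) of Corollary 1.

The rate $U_k$ is the same in all pools, so $p_{i,k}/p_{i,k-1}=U_k/\mu_i$. Let $Q_1,\dots,Q_K$ now denote independent variables with the equilibrium laws of the pools. Slower pools have stochastically longer queues. For $i<K$, put $\pi_i=\mathbb P(Q_i\le Q_{i+1})$.

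A job can join one of the first $i$ pools in two ways. Either all its samples lie in those pools, or a sample from those pools is no longer than a sample from a faster pool. Flow balance gives

$$\frac1K\sum_{i'\le i}\mu_{i'}(1-p_{i',0})\le\lambda\big((i/K)^d+d^2\pi_i\big).$$

Since $p_{i',0}\le p_{i,0}\le\pi_i$, we get $\epsilon_i\le C\pi_i$. Flow balance for the whole system gives $\epsilon_K\le Cp_{K,0}$. By (20), $\Gamma_K\lesssim1/\epsilon_K$.

Consider the rule with its first $d-1$ slots in pool $i$ and its last slot in pool $i+1$. It contributes $\lambda K^{1-d}s_{i,k}^{d-1}$ to $U_{i+1,k}(s)$. Hence (19) gives

$$\Gamma_{i+1}\ge c\,\Gamma_i\Theta_i,\qquad\Theta_i=\sum_{k=1}^bp_{i+1,k-1}(s^*_{i,k})^{d-1}(1-s^*_{i,k}).$$

It remains to compare $\Theta_i$ with

$$\pi_i=\sum_{k=1}^{b+1}p_{i+1,k-1}(1-s^*_{i,k}).$$

Let $m\ge0$ be the largest level with $s^*_{i,m}\ge1/2$. The terms of $\pi_i$ with $k\le m$ sum to at most $2^d\Theta_i$. The other terms sum to at most $s^*_{i+1,m}$. There are two cases.

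- If $m<b$, then $s^*_{i+1,m+1}\le s^*_{i,m+1}<1/2$. So (5) and (7) give $s^*_{i+1,m}\le Cb\,p_{i+1,m}$. By Lemma 2, $s^*_{i,m+1}\ge c$. Hence the term $k=m+1$ of $\Theta_i$ is at least $cp_{i+1,m}$.
- If $m=b$, then (5) gives $1-s^*_{i,b}\ge cp_{i,b}\ge c$ and $p_{i+1,b-1}\ge cp_{i+1,b}$. Hence the term $k=b$ of $\Theta_i$ is at least $cs^*_{i+1,b}$.

In both cases $\pi_i\lesssim\Theta_i$, so $\Gamma_i\lesssim\Gamma_{i+1}/\epsilon_i$. Iterating gives $\tau\le n\max_i\Gamma_i\lesssim\prod_i\epsilon_i^{-1}$. ∎
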